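# The Regret Region of Cooperative Bandits in Directed Networks with Bounded Arm Access, up to Constant Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents with different sets of arms learn over a directed network, one agent can lower another's regret by accepting more regret itself. The performance limit of such a network is therefore a region: the set of vectors of worst-case individual regrets that one protocol can guarantee. In this work, we describe this region by an explicit system of inequalities. The description covers independent rewards in $[0,1]$, every arm-access matrix, every horizon, and every sequence of directed graphs fixed in advance. The inequalities are necessary up to a factor $128$, even for protocols that know the whole network and send unlimited messages. They are sufficient up to a factor $O(\sqrt\kappa\log^4\kappa)$, where $\kappa$ is the size of the largest access set. For bounded access sets, the region is thus determined up to a constant, whatever the numbers of agents, arms and rounds. Sufficiency is shown by a local rule in which agents forward all observations and each is told only $\kappa$ and its own regret budget. On fixed directed graphs with $N$ agents, $K$ arms and horizon $T$, messages of $O(K\log(NKT))$ bits suffice, with a factor $O(\sqrt\kappa\log^2(NKT))$. The factor $\sqrt\kappa$ is unavoidable when agents do not know the access sets of those who listen to them.

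**Keywords:** multi-armed bandits, multi-agent, directed graphs, arm-access constraints, individual regret, lower bounds

## 1 Introduction

In a multi-armed bandit (MAB) problem, a learner repeatedly pulls one of several arms with unknown reward distributions. Its regret is the reward lost relative to always pulling the best arm [1], [2]. In cooperative MAB problems, several agents face the same arms and share observations over a network. Consensus-based algorithms for undirected networks approach the performance of a centralized learner, up to terms that depend on the mixing matrix [3], [4]. Strongly connected directed networks are treated in [5]. For connected undirected networks, individual regret bounds that are free of the diameter are obtained in [6]. In all these works, every agent can pull every arm.

When agents can pull only subsets of the arms, they no longer have the same interests. Bounds on the total regret in this setting are given in [7], [8]. The work in [9] shows that standard policies can divide the cost of exploration very unequally, and studies fair divisions asymptotically. Makridis and Charalambous [10] combined arm-access constraints with directed communication, in order to quantify their joint effect on each agent. They state a logarithmic bound for an upper confidence bound (UCB) rule built on ratio consensus. Their bound contains a mixing constant, its leading term does not decrease as agents are added, and no lower bound accompanies it.

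The closest earlier result is due to Blanchard and Goyal [11], who assume that all observations become public immediately. Their algorithm solves a global linear program in each round and minimizes the largest individual regret up to a factor $\log^2T$, for access sets of any size. They also distinguish cheap helpers from costly ones and identify rates of order $T^{2/3}$. We build on this distinction. That an agent may usefully explore for its listeners also appears in [12], and a region of achievable regrets was studied for a single learner, arm by arm, in [13].

In a directed network, exploration cannot in general be assigned centrally, since an agent may never hear from those who depend on it. This paper asks which individual regrets can nevertheless be guaranteed simultaneously. With $\kappa$ denoting the size of the largest access set, the contributions are the following.

- We give explicit inequalities that describe the region of worst-case individual regrets up to a factor $O(\sqrt\kappa\log^4\kappa)$, on any predetermined sequence of digraphs (Theorem 4). The factor is constant for bounded access sets, and it improves to $O(\log^4K)$ under full access.
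- We attain the region, within this factor, by a rule that uses no knowledge of the topology or of the other agents' access sets beyond $\kappa$ and one budget per agent (Theorem 2). Any rule of this kind must lose a factor of order $\sqrt\kappa$ on some network (Theorem 5).
- On fixed digraphs, we show that $O(K)$ numbers per message suffice, at the cost of two logarithmic factors (Theorem 3). No out-degrees are needed, and no mixing time or Perron weight enters the bound.

The results concern worst-case regret rather than gap-dependent asymptotics. For large access sets on the complete graph, the guarantee of [11] for the largest regret can be sharper than ours.

## 2 Preliminaries

### 2.1 Mathematical Notation

We write $x_+=\max\{x,0\}$, and $\mathrm{kl}(p,q)$ for the Kullback–Leibler divergence between Bernoulli laws. Subscripts refer to agents and superscripts to arms. The symbols $c,c_1,c_2$ and the constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are universal. We have not optimized them.

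### 2.2 Network Model

The agents form the set $\mathcal V=\{1,\dots,N\}$. In round $t=1,\dots,T$, each agent pulls an arm, observes its reward, and then transmits over a digraph $(\mathcal V,\mathcal E(t))$. An edge $(j,i)$ carries messages from $j$ to $i$.

We write $(j,s)\rightsquigarrow(i,t)$ if $s<t$ and there are agents $j=l_s,l_{s+1},\dots,l_t=i$ such that, for each $q$, either $l_{q+1}=l_q$ or $(l_q,l_{q+1})\in\mathcal E(q)$. This transitive relation says that the outcome of agent $j$ in round $s$ can reach agent $i$ before it acts in round $t$. The rounds $s$ with $(j,s)\rightsquigarrow(i,t)$ form an initial segment $\{1,\dots,h_{ji}(t)\}$. On a fixed digraph with directed distance $d(j,i)$,
$$h_{ii}(t)=t-1,\qquad h_{ji}(t)=(t-d(j,i))_+\quad(j\ne i).$$

**Assumption 1.** The graphs are fixed before play begins. No connectivity is required.

### 2.3 Problem Formulation

As in [10], agent $i$ chooses its arm $a_i(t)$ from a nonempty set $\mathcal K_i\subseteq\mathcal K=\{1,\dots,K\}$. Let $\mathcal V^k=\{j:k\in\mathcal K_j\}$, let $g^k=|\mathcal V^k|$ be the generation mass of arm $k$, and let $\kappa=\max_i|\mathcal K_i|\ge2$.

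**Assumption 2.** Rewards lie in $[0,1]$ and are independent across agents, arms and rounds. Their law depends only on the arm, and arm $k$ has mean $\mu^k$.

The gaps and the regret of agent $i$ are
$$\Delta_i^k=\max_{l\in\mathcal K_i}\mu^l-\mu^k,\qquad R_i(T)=\sum_{t=1}^T\Delta_i^{a_i(t)}.$$
Only the agents in $\mathcal D=\{i:|\mathcal K_i|\ge2\}$ can incur regret.

A *protocol* may depend on the graphs, the access sets and $T$. It may use shared randomness and messages of any length. The *regret region* $\mathcal R$ is the set of vectors $(\bar b_i)_{i\in\mathcal D}$ for which some protocol has $\mathbb E[R_i(T)]\le\bar b_i$ for all $i\in\mathcal D$ and all reward laws.

### 2.4 Regret Budgets under Arm-Accessibility

A *budget vector* $b$ assigns a number $b_i\ge1$ to each $i\in\mathcal D$. We set $b_j=\infty$ for agents with a single arm. For $i\in\mathcal D$ and $k\in\mathcal K_i$, define the *supply*
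$$S_i^k(t)=\sum_{\substack{j\in\mathcal V^k\\ \mathcal K_j\subseteq\mathcal K_i}}\min\Big\{h_{ji}(t),\frac{b_j\,t}{b_i}\Big\}+\sum_{\substack{j\in\mathcal V^k\\ \mathcal K_j\not\subseteq\mathcal K_i}}\min\{h_{ji}(t),b_j\}.\tag{1}$$
We call the agents in the first sum *insiders* of $i$, and those in the second sum *outsiders*. Agent $i$ is *$\beta$-covered* if
$$S_i^k(t)\ \ge\ \beta\,(t/b_i)^2\qquad\text{for all }k\in\mathcal K_i\text{ and all rounds }b_i<t\le T.\tag{2}$$
The vector $b$ is $\beta$-covered if every $i\in\mathcal D$ is. Multiplying all budgets by a factor at least one does not decrease (1). Hence
$$b\text{ is $1$-covered}\ \Longrightarrow\ \sqrt\kappa\,b\text{ is $\kappa$-covered}.\tag{3}$$

**Remark 1.** To stay within its budget, agent $i$ must resolve gaps of size $b_i/t$ by round $t$, which takes about $(t/b_i)^2$ samples. An insider loses no more than $i$ does by pulling an arm, so it can afford $b_jt/b_i$ of these samples. An outsider may own a far better arm, so it can be relied on for only $b_j$ of them.

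## 3 Algorithm Development

A UCB rule abandons an arm once the data show that it is suboptimal. The rule below, called Budgeted Exploration (BE), keeps an arm for as long as the agent can afford it. Its listeners then receive nearly everything that its budget could have bought them, and it does not need to know who they are.

### 3.1 Pooled statistics and budget-driven widths

Agents label each observation with its agent and round, and forward all observations they know. Let $n_i^k(t)$ be the number of pulls of arm $k$ among the pairs $(j,s)\rightsquigarrow(i,t)$, and let $\hat\mu_i^k(t)$ be their average reward. For $i\in\mathcal D$, define
$$u_i(t)=\frac{b_i}{t},\qquad \sigma=\sqrt{5\ln(4\kappa^3)},\qquad B_i^k(t)=\sigma\,u_i(t)\max\Big\{1,\big(n_i^k(t)\,u_i(t)^2\big)^{-3/4}\Big\}.\tag{4}$$
If $n_i^k(t)=0$, we set $\hat\mu_i^k(t)=0$ and $B_i^k(t)=\infty$. The width never falls below $u_i(t)$, however many samples arrive.

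### 3.2 Randomized selection among plausible arms

> **Algorithm 1: BE (agent $i\in\mathcal D$).** *Input:* $\mathcal K_i$, $b_i$, $\kappa$. In each round $t$:
>
> 1. Draw a fresh private number $\xi\ge1$ with $\mathbb P[\xi\ge y]=y^{-10}$ for $y\ge1$.
> 2. Form the plausible set
> $$\mathcal A_i(t)=\Big\{k\in\mathcal K_i:\ \hat\mu_i^k(t)+2\xi B_i^k(t)\ge\max_{l\in\mathcal K_i}\big(\hat\mu_i^l(t)-2\xi B_i^l(t)\big)\Big\}.$$
> 3. Pull a uniformly random arm of $\mathcal A_i(t)$, and forward all known observations.

An agent with a single arm pulls it and forwards in the same way.

**Remark 2.** Widths that avoid a $\log T$ factor go back to MOSS [14], and random multipliers of confidence widths appear in RandUCB [15]. Here the heavy tail of $\xi$ has a specific purpose. The agents that help $i$ may share their data, and so may all be misled at once. The heavy tail ensures that they still deliver a fraction of the supply.

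### 3.3 Batched exploration with short messages

Exact aggregation is expensive in directed networks. With short messages, even counting the agents takes nearly $N$ rounds at diameter two [16]. However, by (2), no agent needs more than about $t^2$ samples of an arm at time $t$. These fit into $t$ messages if each message summarizes $t$ pulls. We therefore let agents explore in rare long batches, which leaves their expected regret unchanged.

The following variant is for a fixed digraph. Put $\Lambda=\lceil32\ln(2NKT)\rceil$. Each reward $X$ is first replaced by a Bernoulli draw with mean $X$.

> **Algorithm 2: Batched BE (agent $j$).** *Input:* $\mathcal K_j$, $b_j$, $\kappa$, $N$, $K$, $T$. Start with gap estimates $\underline\Delta_j^k=0$ and any default arm. For the scales $m=1,2,4,\dots$, run the following phase. The default arm is pulled in all rounds not used by a batch.
>
> 1. *Quotas.* For $k\in\mathcal K_j$, set $x_j^k=\min\{m,\,b_j/\underline\Delta_j^k\}$, where division by zero gives $\infty$.
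> 2. *Sampling ($4\Lambda m$ rounds).* There are two batch types, of lengths $\ell=1$ and $\ell=m$. For each $k\in\mathcal K_j$ and each type, draw an independent Poisson number of batches with mean $\Lambda x_j^k/(\kappa\ell)$. Keep at most $2\Lambda m/\ell$ batches of each type in total. A batch consists of $\ell$ pulls of its arm. It yields a *token* containing the arm, the type, the reward sum, and a label made of $j$ and a serial number.
> 3. *Forwarding ($(\Lambda+1)m$ rounds).* In each round, for each arm in $\mathcal K$ and each type, broadcast the smallest-labelled token of this phase that is known and not yet broadcast, if there is one.
> 4. *Update.* For $k\in\mathcal K_j$, pool the known tokens of this phase. If they contain $n^k$ pulls with average $\hat\mu^k$, put $w^k=\sqrt{\Lambda/n^k}$, with $\hat\mu^k=0$ and $w^k=\infty$ if $n^k=0$. Let the default arm $l$ maximize $\hat\mu^l-w^l$, and set $\underline\Delta_j^k=(\hat\mu^l-w^l-\hat\mu^k-w^k)_+$.

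A message holds at most $2K$ tokens, and hence $O(K\log(NKT))$ bits. A phase lasts at most $6\Lambda m$ rounds.

## 4 Analysis

We first show that (2) is necessary. We then show that BE delivers the supply (1), and convert this into regret bounds.

### 4.1 Necessity of the Covering Condition

For $i\in\mathcal D$, $k\in\mathcal K_i$ and $\varepsilon\le1/8$, define two Bernoulli instances $\nu_-$ and $\nu_+$. Arm $k$ has mean $\frac12\pm\varepsilon$ under $\nu_\pm$. The other arms of $\mathcal K_i$ have mean $\frac12$, and all arms outside $\mathcal K_i$ have mean $\frac34$.

**Theorem 1.** *Suppose that a protocol has $\mathbb E[R_i(T)]\le\bar b_i$ for all $i\in\mathcal D$ on all Bernoulli instances. Then $b=128\,\bar b$ is a $1$-covered budget vector. If every agent can pull every arm, then $b$ is $K$-covered.*

*Proof.* In round one, agent $i\in\mathcal D$ pulls some arm $k\in\mathcal K_i$ with probability at most $1/2$. The instance $\nu_+$ with $\varepsilon=1/8$ gives $\bar b_i\ge1/16$, so $b_i\ge1$.

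Fix $i$, $k\in\mathcal K_i$ and $b_i<t\le T$. Choose a power of two $\varepsilon$ with $8\bar b_i/t\le\varepsilon<16\bar b_i/t$. Then $\varepsilon\le1/8$. Let $N_j^k(s)$ be the number of pulls of $k$ by agent $j$ in its first $s$ rounds. The regret bound of agent $i$ gives
$$\mathbb E_-[N_i^k(t)]\le t/8,\qquad \mathbb E_+[N_i^k(t)]\ge7t/8.$$

Consider the record consisting of all random bits of the protocol, together with the arms and rewards of all pairs $(j,s)\rightsquigarrow(i,t)$. It determines $N_i^k(t)$, so its two laws are at total variation distance at least $3/4$. By Pinsker's inequality, their divergence is at least one.

By transitivity of $\rightsquigarrow$, each arm in the record is determined by the random bits and earlier entries of the record. The chain rule therefore expresses the divergence as
$$\mathrm{kl}\big(\tfrac12-\varepsilon,\tfrac12+\varepsilon\big)\sum_{j\in\mathcal V^k}\mathbb E_-[N_j^k(h_{ji}(t))].$$
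The first factor is at most $11\varepsilon^2$. Thus
$$\sum_{j\in\mathcal V^k}\mathbb E_-[N_j^k(h_{ji}(t))]\ \ge\ \frac1{11\varepsilon^2}\ \ge\ \frac{t^2}{2816\,\bar b_i^2}\ \ge\ 2\,(t/b_i)^2.\tag{5}$$

Each summand is at most $h_{ji}(t)$. Under $\nu_-$, arm $k$ has gap $\varepsilon$ for every insider $j\in\mathcal D$, whose summand is therefore at most $\bar b_j/\varepsilon\le b_jt/b_i$. It has gap at least $1/4$ for every outsider, whose summand is therefore at most $4\bar b_j\le b_j$. The left side of (5) is thus at most $S_i^k(t)$, which proves the first claim.

Under full access, use instead the base instance in which arm $1$ has mean $\frac12$ and all others have mean $\frac12-\varepsilon$. For each $k\ne1$, raising arm $k$ to $\frac12+\varepsilon$ gives (5) under this same base instance. Agent $j$ pulls the arms $k\neq1$ at most $\bar b_j/\varepsilon$ times in total, in expectation. Summing (5) over $k\ne1$ shows that the supply, which is now the same for all arms, is at least $2(K-1)(t/b_i)^2\ge K(t/b_i)^2$. ∎

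### 4.2 Estimation Error and Sample Supply

In this subsection and the next, all agents run Algorithm 1 with some budget vector $b$. For $j\in\mathcal D$, define the normalized error
$$Z_j(s)=\max_{k\in\mathcal K_j}\frac{|\hat\mu_j^k(s)-\mu^k|}{B_j^k(s)}.$$
Set $Z_j(s)=0$ and $u_j(s)=\infty$ for agents with a single arm. The first lemma holds regardless of how many samples an agent receives. This is what keeps the analysis from becoming circular.

**Lemma 1 (Estimation error).** *For all $j$, $s$ and $y\ge1$, we have $\mathbb P[Z_j(s)>y]\le\kappa^{-2y^2}$.*

*Proof.* Fix $j\in\mathcal D$ and $k\in\mathcal K_j$. Write $n=n_j^k(s)$ and $u=u_j(s)$, and let $W$ be the sum of the $n$ centered rewards. The set of pairs that reach $(j,s)$ is deterministic. Revealing the rewards in the order of the rounds and applying Hoeffding's lemma gives $\mathbb E\exp(\lambda W-\lambda^2n/8)\le1$ for every real $\lambda$. Markov's inequality with $\lambda=\pm8zv$ then yields
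$$\mathbb P\big[|W|\ge z(nv+1/v)\big]\le2e^{-8z^2}\qquad(z,v>0).\tag{6}$$

Apply (6) with $v_a=2^au$ and $z_a=\sigma y\,2^{a/2}/6$ for $a=0,1,\dots$. Suppose that none of these events occurs and that $n\ge1$. Let $a$ be the least index with $nv_a^2\ge1$. Then $2^a\le2\max\{1,(nu^2)^{-1/2}\}$, and
$$|W|/n\le2z_av_a=\tfrac13\sigma y\,2^{3a/2}u\le yB_j^k(s).$$

Put $q=e^{-\sigma^2y^2/5}=(4\kappa^3)^{-y^2}\le1/2$. Since $8z_a^2\ge2^a\sigma^2y^2/5$, a union bound over $a$ and $k$ gives
$$\mathbb P[Z_j(s)>y]\le2\kappa\sum_{a\ge0}q^{2^a}\le4\kappa q\le\kappa^{-2y^2}.\qquad∎$$

The selection rule has the following property, where $\xi$ is the number drawn by $j$ in round $s$:
$$Z_j(s)\le\xi\ \text{ and }\ \Delta_j^k\le u_j(s)\quad\Longrightarrow\quad k\in\mathcal A_j(s).\tag{7}$$
Indeed, the upper index of $k$ is then at least $\mu^k+\xi B_j^k(s)\ge\mu^k+u_j(s)$, while every lower index is at most the corresponding true mean.

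**Lemma 2 (Sample supply).** *Let agent $i$ be $\kappa$-covered, let $k\in\mathcal K_i$ and $b_i<t\le T$, and put $u=u_i(t)$. If $\max\{u,\Delta_i^k\}\le\delta\le1$ and $y\ge1$, then*
$$\mathbb P\Big[n_i^k(t)<\frac1{16y^{10}u\delta}\Big]\le2\kappa^{-2y^2}+\exp\Big(-\frac1{12y^{10}u\delta}\Big).$$

*Proof.* Let $\mathcal W$ be the deterministic set of pairs $(j,s)\rightsquigarrow(i,t)$ with $j\in\mathcal V^k$ and $\Delta_j^k\le u_j(s)$.

An insider has $\Delta_j^k\le\Delta_i^k\le\delta$. Since $b_j/\delta\ge1$, it contributes at least
$$\min\{h_{ji}(t),\lfloor b_j/\delta\rfloor\}\ge\frac u{2\delta}\min\{h_{ji}(t),b_j/u\}$$
pairs, and $b_j/u=b_jt/b_i$. An outsider has $\Delta_j^k\le1$, so it contributes at least $\frac12\min\{h_{ji}(t),b_j\}$ pairs. By (2),
$$|\mathcal W|\ge\frac u{2\delta}S_i^k(t)\ge\frac\kappa{2u\delta}.$$

Call a pair in $\mathcal W$ *accurate* if $Z_j(s)\le y$. By Lemma 1 and Markov's inequality, at least half of the pairs are accurate, except with probability $2\kappa^{-2y^2}$. This step uses no independence between agents.

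Let $I_{js}$ indicate that $j$ pulls $k$ in round $s$. Let $p_{js}$ be its conditional probability given all earlier rounds. Accuracy is determined before round $s$, and (7) gives $p_{js}\ge y^{-10}/\kappa$ for an accurate pair. Hence, if half of the pairs are accurate,
$$\sum_{\mathcal W}p_{js}\ge m:=\frac1{4y^{10}u\delta}.$$

Given the earlier rounds, the indicators of one round are independent, and the conditional mean of $e^{-I_{js}}$ is at most $e^{-0.6p_{js}}$. Therefore $\mathbb E\exp\big(\sum_{\mathcal W}(0.6p_{js}-I_{js})\big)\le1$. By Markov's inequality, the event that $\sum p_{js}\ge m$ and $\sum I_{js}<m/4$ has probability at most $e^{-m/3}$. Finally, $n_i^k(t)\ge\sum_{\mathcal W}I_{js}$. ∎

### 4.3 Regret Analysis of BE

Let $M_i(t)=\max_{k\in\mathcal A_i(t)}\Delta_i^k$ be the largest gap of a plausible arm.

**Lemma 3 (Largest plausible gap).** *There is a universal $c_1$ such that, with $\Gamma=c_1\sigma^5$, every $\kappa$-covered agent $i$ satisfies*
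$$\mathbb P[M_i(t)\ge x\,u_i(t)]\le(\Gamma/x)^2\qquad\text{for all }x>0\text{ and }t\le T.$$

*Proof.* Write $u=u_i(t)$. We may assume that $x\ge\Gamma\ge2$ and $xu\le1$, since the claim is trivial otherwise. In particular, $t>b_i$. Put $y=\sqrt{2\log_2x}$ and $\delta^k=\max\{\Delta_i^k,xu\}$, and note that $1/(u\delta^k)\ge x$.

Let $\mathcal S$ be the event that $Z_i(t)\le y$ and that $n_i^k(t)\ge1/(16y^{10}u\delta^k)$ for all $k\in\mathcal K_i$. By Lemmas 1 and 2,
$$\mathbb P[\mathcal S^c]\le3\kappa^{-y^2}+\kappa\exp\big(-x/(12y^{10})\big)\le4/x^2.$$
For the last step, $\kappa^{-y^2}\le2^{-y^2}=x^{-2}$. Moreover, if $c_1$ is large, then $x/(12y^{10})\ge2\sqrt x\ge\ln\kappa+2\ln x$ for all $x\ge\Gamma$.

On $\mathcal S$, definition (4) gives
$$B_i^k(t)\le\sigma u\,(16y^{10}\delta^k/u)^{3/4}\le8\sigma y^8x^{-1/4}\delta^k.$$
Suppose that $k$ is plausible and $\Delta_i^k\ge xu$. Let $k^\star$ be a best arm of agent $i$. Then $\delta^{k^\star}\le\delta^k=\Delta_i^k$, and comparing the indices of $k$ and $k^\star$ gives
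$$\Delta_i^k\le(2\xi+y)\big(B_i^k(t)+B_i^{k^\star}(t)\big)\le48\,\sigma\xi y^9x^{-1/4}\Delta_i^k.$$
This forces $\xi\ge x^{1/4}/(48\sigma y^9)$, which has probability at most
$$(48\sigma)^{10}y^{90}x^{-5/2}\le c_2\sigma^{10}x^{-2}.$$
Here $c_2$ is universal because $y^{90}x^{-1/2}$ is bounded on $x\ge2$. Taking $c_1^2\ge c_2+4$ completes the proof. ∎

**Theorem 2.** *Under Assumptions 1 and 2, let all agents run Algorithm 1 with a budget vector $b$. Then every $\kappa$-covered agent $i$ satisfies*
$$\mathbb E[R_i(T)]\le c\,\ln^4(2\kappa)\,b_i.$$

*Proof.* We drop the index $i$ and write $u_t=b/t$. Let $G(v)=|\{k\in\mathcal K_i:\Delta^k\le v\}|$, so that $1\le G(v)\le\kappa$ for $v\ge0$. We split the regret into three parts.

*(a) Rounds with $Z(t)>1$.* The regret of any round is at most $\sum_k\Delta^k\mathbf 1\{M(t)\ge\Delta^k\}$. By Lemmas 1 and 3, these rounds contribute at most
$$\sum_{k:\Delta^k>0}\Delta^k\int_0^\infty\min\Big\{\kappa^{-2},\Big(\frac{\Gamma b}{t\Delta^k}\Big)^2\Big\}\,dt\le\kappa\cdot\frac{2\Gamma b}\kappa=2\Gamma b.$$

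In the remaining rounds, (7) shows that $\mathcal A(t)$ contains all $G(u_t)$ arms of gap at most $u_t$.

*(b) Remaining rounds, arms with $0<\Delta^k\le u_t$.* Arm $k$ satisfies this inequality in at most $b/\Delta^k$ rounds. In each of them, it is pulled with probability at most $1/G(\Delta^k)$. The contribution is at most $\sum_kb/G(\Delta^k)\le b(1+\ln\kappa)$.

*(c) Remaining rounds, arms with $\Delta^k>u_t$.* Suppose that $2^{a-1}u_t<M(t)\le2^au_t$ for an integer $a\ge1$. The fraction of $\mathcal A(t)$ formed by these arms is at most
$$1-\frac{G(u_t)}{G(2^au_t)}\le\ln\frac{G(2^au_t)}{G(u_t)}.$$
By Lemma 3, the contribution is at most
$$\sum_{a\ge1}2^a\min\{1,4^{1-a}\Gamma^2\}\sum_{t\ge1}u_t\ln\frac{G(2^au_t)}{G(u_t)}.$$
On the block $2^p\le t<2^{p+1}$, the numbers $u_t$ sum to at most $b$, and the logarithm is at most $\ln G(b2^{a-p})-\ln G(b2^{-p-1})$. Summing over $p\ge0$ telescopes, so the inner sum is at most $(a+1)b\ln\kappa$. The contribution is therefore $O(b\,\Gamma\ln\Gamma\ln\kappa)$.

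Since $\Gamma=O(\ln^{5/2}(2\kappa))$, the three parts sum to $O(b\ln^4(2\kappa))$. ∎

**Remark 3.** The guarantee for agent $i$ uses only its own inequalities (2). It remains valid if other agents are given budgets that they cannot meet.

### 4.4 Regret Analysis with Short Messages

The next lemma is the classical pipelining argument (see [17]). It applies separately to the tokens of each arm and type.

**Lemma 4 (Pipelining).** *Suppose that a token is created at distance $d$ from agent $i$. After $d+q$ forwarding rounds, agent $i$ has broadcast either this token or at least $q$ tokens.*

*Proof.* We use induction on $d+q$. The case $q=0$ is trivial. If $d=0$, agent $i$ broadcasts in every round until it has sent the token.

Let $d,q\ge1$. After round $d+q-1$, agent $i$ has sent the token or at least $q-1$ tokens. By the same time, its predecessor on a shortest path has sent the token or at least $q$ tokens. If $i$ has not sent the token and has sent exactly $q-1$ tokens, it therefore knows an unsent token. It sends one in round $d+q$. ∎

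**Theorem 3.** *On any fixed digraph, under Assumption 2, let all agents run Algorithm 2 with a budget vector $b$. Then every $\kappa$-covered agent $i$ satisfies*
$$\mathbb E[R_i(T)]\le c\,\ln(2NKT)\ln(2T)\,b_i.$$

*Proof.* We first list two ways in which a phase can fail.

- An agent may have to discard batches. Its number of batches of one type is Poisson with mean at most $\Lambda m/\ell$, and this bound is at least $\Lambda$. Discarding thus has probability at most $e^{-\Lambda/3}$ for each agent and type.
- An interval $\hat\mu^k\pm w^k$ may miss $\mu^k$. Given the earlier phases and the Poisson draws, the set of tokens that an agent receives is determined, because forwarding ignores rewards. Hoeffding's inequality bounds the probability of a miss by $2e^{-2\Lambda}$.

As long as no interval has missed, $\underline\Delta_j^k\le\Delta_j^k$ for all $j$ and $k$.

Consider a completed phase of scale $m>b_i$ with no earlier failure. Then $m\le T$. For $k\in\mathcal K_i$, put
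$$u=b_i/m,\qquad \delta^k=\max\{u,\Delta_i^k\},\qquad Y=1/(u\delta^k)\in[1,m^2].$$
Insiders have $x_j^k\ge\min\{m,b_j/\delta^k\}$, and outsiders have $x_j^k\ge\min\{m,b_j\}$. By (2),
$$\frac1\kappa\sum_{j\in\mathcal V^k:\,d(j,i)\le m}x_j^k\ \ge\ \frac{u}{\kappa\delta^k}\,S_i^k(m)\ \ge\ Y.$$

Take $\ell=1$ if $Y\le m$, and $\ell=m$ otherwise. Then $1\le Y/\ell\le m$. The number of batches of arm $k$ and this type drawn within distance $m$ of $i$ is Poisson with mean at least $\Lambda Y/\ell$. It is less than $\Lambda Y/(2\ell)$ with probability at most $e^{-\Lambda/8}$, which we count as a third kind of failure.

A union bound shows that some failure occurs with probability at most $5NKT\,e^{-\Lambda/8}\le1/T$. Failures therefore add at most one to the expected regret.

Suppose that the phase does not fail. Since $\Lambda Y/(2\ell)\le\Lambda m$, Lemma 4 with $q=\Lambda m$ shows that $i$ learns at least $\Lambda Y/(2\ell)$ tokens of this arm and type. Thus $n^k\ge\Lambda Y/2$ and $w^k\le\sqrt{2u\delta^k}$. If $k^\star$ is a best arm of $i$, the new default arm has gap at most $2w^{k^\star}\le3u$. Moreover, if $\Delta_i^k\ge128u$, then
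$$\underline\Delta_i^k\ge\Delta_i^k-2w^{k^\star}-2w^k\ge\Delta_i^k-4\sqrt{2u\Delta_i^k}\ge\Delta_i^k/2.$$

In the next phase, of scale $2m$, every quota consequently satisfies
$$x_i^k\Delta_i^k\le\max\{2m\cdot128u,\ 2b_i\}=256\,b_i.$$
The batches of that phase cost at most $512\Lambda b_i$ in expectation. The default arm costs at most $12\Lambda m\cdot3u=36\Lambda b_i$. There are at most $\log_2(2T)$ phases, and those of scale at most $2b_i$ last at most $24\Lambda b_i$ rounds in total. Summing these terms proves the claim. ∎

### 4.5 The Regret Region

We can now state the main result. Let $\mathcal B$ be the set of $1$-covered budget vectors.

**Theorem 4.** *Under Assumptions 1 and 2, for all access sets, graph sequences and horizons,*
$$128\,\mathcal R\subseteq\mathcal B\qquad\text{and}\qquad c\sqrt\kappa\,\ln^4(2\kappa)\,\mathcal B\subseteq\mathcal R.$$
*In particular, suppose that some protocol guarantees the regrets $\bar b$. With the budgets $128\sqrt\kappa\,\bar b$, the following hold simultaneously for all $i\in\mathcal D$.*

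1. *Algorithm 1 has regret $O\big(\sqrt\kappa\ln^4(2\kappa)\big)\,\bar b_i$.*
2. *On a fixed digraph, Algorithm 2 has regret $O\big(\sqrt\kappa\ln(2NKT)\ln(2T)\big)\,\bar b_i$.*

*Under full access, the budgets $128\,\bar b$ give both bounds without the factor $\sqrt\kappa$, and the $K$-covered vectors describe $\mathcal R$ up to a factor $O(\ln^4(2K))$.*

*Proof.* Combine Theorem 1 and (3) with Theorems 2 and 3. Under full access, $\kappa=K$, and Theorem 1 provides $K$-covering directly. ∎

The factor $\sqrt\kappa$ cannot be removed from the second inclusion. A lone agent with $T\ge\kappa$ is $1$-covered with a budget of order $\sqrt T$, while its minimax regret is of order $\sqrt{\kappa T}$ [2]. The next result shows that no better local rule can remove this factor from statement 1.

**Theorem 5.** *For $T\ge\kappa\ge2$, there is a fixed strongly connected digraph, with a distinguished agent whose access set is a pair $J\subseteq\{1,\dots,\kappa\}$, such that the following hold. All other access sets are fixed and have size at most $\kappa$.*

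1. *For each $J$, some protocol gives this agent worst-case regret at most $4\sqrt{T/\kappa}$.*
2. *If the programs of the other agents do not depend on $J$, then for some $J$ its worst-case regret is at least $\sqrt T/32$, even with unlimited messages.*

The guarantees in statement 1 can be taken to be the same for all $J$, by assigning the trivial bound $T$ to the other agents. Their budgets then reveal nothing about $J$.

*Proof.* Take $\kappa$ helpers with access to $\{1,\dots,\kappa\}$, each with an edge to the distinguished agent. That agent feeds a directed path of $T$ relays, whose only arm is $\kappa+1$. The last relay has an edge to every helper.

If $J$ is known, assign $\lfloor\kappa/2\rfloor$ helpers to each of its arms. Let the distinguished agent pull the arm with the larger average over the helpers' samples. Its expected loss in round $t\ge2$ is at most the standard deviation of the estimated difference, which is at most $(2(t-1)\lfloor\kappa/2\rfloor)^{-1/2}$. Its regret is thus at most $1+\sqrt{6T/\kappa}\le4\sqrt{T/\kappa}$.

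For the second statement, note that no helper hears from the distinguished agent within the horizon. The helpers' behavior is therefore the same for all $J$. When all arms are Bernoulli with mean $1/2$, some arm $k\le\kappa$ receives at most $T$ helper pulls in expectation. Choose $J\ni k$, so that $k$ receives at most $2T$ pulls in total, in expectation.

Move its mean to $\frac12\pm\varepsilon$, where $\varepsilon=1/(8\sqrt T)$. The divergence from the base execution to either new execution is at most $2T\cdot3\varepsilon^2$. By Pinsker's inequality, the two new executions are within total variation distance $1/2$ of each other. The agent's regrets in them sum to at least $\varepsilon T/2$, so one of them is at least $\sqrt T/32$. ∎

## 5 Consequences and Examples

In this section, we evaluate (2) for the usual performance criteria. We write $F=c\sqrt\kappa\ln^4(2\kappa)$ for the factor in Theorem 4.

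**Corollary 1 (Largest individual regret).** *Consider a fixed strongly connected digraph of diameter $D\ge1$. Let $f_i^k$ be the number of insiders of $i$ in $\mathcal V^k$, and put*
$$\Psi=\max_{i\in\mathcal D}\ \max_{k\in\mathcal K_i}\ \min\Big\{\big(T/f_i^k\big)^{1/2},\ \big(T^2/g^k\big)^{1/3}\Big\}.$$
*Then the minimax value of $\max_i\mathbb E[R_i(T)]$ lies between $\Psi/256$ and $2F(\Psi+D)$.*

*Proof.* Let a common budget $b$ be $1$-covered. Either $b\ge T\ge\Psi$, or (2) at $t=T$ gives $f_i^kT+g^kb\ge T^2/b^2$ for all $i$ and $k$. In both cases $b\ge\Psi/2$, and Theorem 1 gives the lower bound.

Conversely, let $b=2(\Psi+D)$ and $b<t\le T$. Then $h_{ji}(t)\ge t/2$ for all $j$, so
$$S_i^k(t)\ge\tfrac12\max\{f_i^kt,\ g^kb\}\ge t^2/b^2.$$
Theorem 4 gives the upper bound. ∎

The two rates are those seen in [11] on the complete graph. For a fixed network and a long horizon, the generation mass drops out, and only insiders reduce the largest worst-case regret.

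**Corollary 2 (Network regret).** *Let $\Phi=\inf_{b\in\mathcal B}\sum_{i\in\mathcal D}b_i$. Let $H\le K2^K$ be the number of distinct pairs $(\mathcal K_i,k)$ with $i\in\mathcal D$ and $k\in\mathcal K_i$. On any graph sequence, the minimax value of $\sum_i\mathbb E[R_i(T)]$ lies between $\Phi/(256H\log_2(2T))$ and $F\Phi$.*

*Proof.* The upper bound follows from Theorem 4. The first claim of Theorem 1 uses only the instances $\nu_\pm$ in which $\varepsilon=1/8$ or $\varepsilon$ is a power of two in $[1/(2T),1/8]$. There are at most $2H\log_2(2T)$ such instances.

Let $\bar b_i$ be the largest expected regret of agent $i$ on them. Then $128\,\bar b\in\mathcal B$. Moreover, $\sum_i\bar b_i$ is at most $2H\log_2(2T)$ times the worst-case network regret. ∎

For a fixed number of arms, this determines the minimax value of the network objective of [10] up to a factor $O(\log T)$.

**Example 1 (Directed cycle).** Place $N\ge T$ agents on a directed cycle. Agent $1$ has the arms $\{1,2\}$, and all others have $\{1,2,3\}$. With a common budget $b\ge2$ and $t>b$, agent $1$ has $bt/4\le S_1^k(t)\le2bt$. Every other agent has supply at least $t^2/4$. By Theorem 4, the optimal largest regret is $\Theta(T^{1/3})$.

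Suppose instead that each agent pulls any arm of gap at least $1/4$ at most $L\ge1$ times in expectation. Then (5) at $t=T$ forces worst-case regret $\Omega(\sqrt{T/L})$ for agent $1$. Limiting clearly bad arms to $O(\log T)$ pulls per agent therefore costs a polynomial factor on this network.

**Example 2 (Full access).** On a fixed strongly connected digraph, at least $\min\{N,t/2\}$ agents lie within distance $t/2$ of any agent. With a common budget and $t\ge2$, the supply is thus at least $\frac t2\min\{N,\frac t2\}$. The budget $\sqrt{2KT/N}+2\sqrt K$ is then $K$-covered, and Theorem 2 gives every agent regret
$$O\Big(\ln^4(2K)\big(\sqrt{KT/N}+\sqrt K\big)\Big).$$
This matches the worst-case lower bound $\Omega(\sqrt{KT/N}+\sqrt K)$ of [6] up to the logarithmic factor in $K$.

## 6 Conclusions and Future Work

We described the worst-case individual regrets that can be guaranteed simultaneously in a directed network with arm-access constraints. The description is accurate up to a constant when access sets are bounded. The network enters only through the times at which observations can arrive. The access structure enters only through who can pull each arm and which access sets contain which others. Once the budgets are chosen, a local rule attains the region within the stated factor, and on fixed digraphs short messages cost only logarithmic factors.

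Three questions remain open. The first is to close the $\sqrt\kappa$ gap for large, partially overlapping access sets when agents know the network. The second is to learn suitable budgets online, since at present they are computed in advance from (2). The third is to determine the cost of short messages on time-varying graphs.
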